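\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Law}{\mathsf L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ket}[1]{|#1\rangle}
\newcommand{\Bra}[1]{\langle #1|}

\title{When is quantum gradient estimation exponentially faster?\\
Convex classes with bounded values or bounded differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
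\maketitle

\begin{abstract}
On some classes of functions of $d$ variables, quantum algorithms estimate the gradient exponentially faster than classical ones [Jordan, PRL 2005; Zhang and Shao, arXiv:2407.03833]. On others the gain is only quadratic [Gily\'en, Arunachalam and Wiebe, SODA 2019]. Each class has so far been analysed separately. We prove two general theorems.

First, let $\F$ be \emph{any} convex set of functions with values in $[0,1]$. If $Q$ queries to a phase or probability oracle estimate $m$ linear functionals on $\F$ to entrywise accuracy $\eps$, then $O(Q^2\log 2m)$ classical queries, each returning one noisy bit, reach accuracy $3\eps$. This bound is tight. For gradients and Hessians on such classes, the speedup is therefore at most quadratic, up to a factor $\log d$, whether the query points are real or complex. The entrywise norm matters: in the Euclidean norm we give a bounded convex class with quantum cost $O(1)$ and classical cost $\Omega(d)$.

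Second, we allow large function values. Suppose that $\F$ is convex, symmetric and closed under setting variables to zero, and that setting one variable to zero changes a value by at most $1$. For derivatives of any fixed order, the quantum complexity is then between $\Omega(h)$ and $O((1+h^2)\log 2d)$, up to a constant factor in the accuracy, where $h$ is the hybrid lower bound. As a result, a polylogarithmic algorithm exists exactly when the derivatives obey a Cauchy-type integral formula with kernels of polylogarithmic $L^2$ norm. For example, $O(\eps^{-2}\log 2d)$ queries give the gradient and the Hessian of any multilinear polynomial whose first derivatives are bounded by $1$ on the cube.
\end{abstract}

\tableofcontents

\section{Introduction}

Gradients and Hessians are the basic inputs of continuous optimization, and the cost of obtaining them from function values grows with the number $d$ of variables. Jordan \cite{Jordan} showed that a quantum computer can avoid this growth when the function is nearly linear. Gily\'en, Arunachalam and Wiebe \cite{GAW} studied the phase and probability oracles that arise when the function is itself the output of a quantum circuit. For a Gevrey class they found the complexity $\widetilde\Theta(\sqrt d/\eps)$, where $\eps$ is the entrywise accuracy. Cornelissen \cite{Cornelissen} extended their analysis to other Gevrey classes. On these classes the speedup is only polynomial.

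Zhang and Shao \cite{ZS} asked where else exponential speedups occur. They gave an algorithm with $\widetilde O(1/\eps)$ queries for functions that are analytic on a complex polydisc and can be queried at complex points. They left open whether classical algorithms also profit from such an oracle.

Each of these works fixes a class and designs a differentiation formula for it. In this paper we ask which properties of a class make an exponential speedup possible. Our starting point is that classes defined by bounds on values and derivatives are \emph{convex}. We show that convexity alone rules out an exponential speedup for bounded functions. For a wide family of classes with large values, we show that one simple quantum algorithm is optimal up to a square and a logarithm, and this gives a necessary and sufficient condition for polylogarithmic complexity.

\subsection{Main results}

The phase oracle of a real function $f$, and the probability oracle of a function with values in $[0,1]$, act as
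\[
O_f:\Ket{x}\mapsto e^{if(x)}\Ket{x},\qquad
P_f:\Ket{x}\Ket{0}\mapsto\Ket{x}\big(\sqrt{1-f(x)}\,\Ket0+\sqrt{f(x)}\,\Ket1\big).
\]
Their classical counterpart is a \emph{coin query}, which returns a random bit with mean $f(x)$. An exact evaluation of $f$ simulates a coin query, so our classical upper bounds also hold for exact evaluations.

\begin{prob}\label{prob:main}
Let $\F$ be a known convex set of functions and $S=(S_1,\dots,S_m)$ a known linear map to $\R^m$. Given oracle access to an unknown $f\in\F$, output $y$ such that $\|y-Sf\|_\infty\le\eps$ with probability at least $2/3$.
\end{prob}

Gradient estimation is the case $Sf=\nabla f(0)$, with $m=d$. Hessian estimation in the max norm has $m=d^2$. Our first theorem assumes no smoothness and no symmetry.

\begin{thm}[Informal form of Theorem \ref{thm:bounded}, bounded values]\label{thm:intro1}
Suppose that the functions in the convex set $\F$ take values in $[0,1]$. If $Q$ queries to $O_f$ or to $P_f$ solve Problem \ref{prob:main} with accuracy $\eps$, then $O(Q^2\log 2m)$ coin queries solve it with accuracy $3\eps$. For values in $[-\kappa,\kappa]$ and the phase oracle, $O(\kappa^2Q^2\log 2m)$ classical queries suffice.
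\end{thm}

The bound does not depend on the size of the domain or of the class. It is tight up to a constant factor for values in $[0,1]$ (Proposition \ref{prop:tight}). It bounds the number of queries only, and says nothing about running time.

\begin{rmk}
The class of Zhang and Shao, with $|f|\le\kappa$ on a polydisc of constant radius, is convex. Their algorithm and Theorem \ref{thm:intro1} therefore give a classical algorithm with $\widetilde O(\kappa^2/\eps^2)$ complex queries. Their exponential speedup needs a large $\kappa$, which their theorem allows. By Theorem \ref{thm:intro1}, no other convex class can avoid this requirement.
\end{rmk}

For other norms there is exactly one further source of speedup, namely the length of the answer.

\begin{thm}[Informal form of Corollary \ref{cor:norms} and Theorem \ref{thm:euclid}, other norms]
Let $\F$ be convex with values in $[0,1]$, and measure the error in any norm. Let $Q$ be the quantum complexity with the probability oracle, and $N$ the $\eps$-covering number of $S\F$. Up to constant factors in the accuracy, the number of coin queries needed is polynomially related to $Q+\log N$. There is such a class on which the gradient can be estimated to constant root-mean-square error with $O(1)$ quantum queries, while $\Omega(d)$ coin queries are necessary.
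\end{thm}

We next turn to functions with large values, such as the linear functions $\sum_i\pm x_i$. Call a class on $[-1,1]^d$ \emph{admissible} if it is convex, satisfies $\F=-\F$, is closed under setting variables to zero, and setting one variable to zero changes a value by at most $1$. For instance, the functions satisfying $|\partial_if|\le1$ together with any other bounds $|\partial^\alpha f|\le M_\alpha$ form an admissible class.

\begin{thm}[Informal form of Theorem \ref{thm:admissible} and Corollary \ref{cor:iff}, bounded differences]\label{thm:intro3}
Let $\F$ be admissible, let $Sf$ list the derivatives of a fixed order at $0$, and let $h$ be the hybrid lower bound at accuracy $\eps$. Accuracy $\eps$ requires $\Omega(h)$ phase queries, and $O((1+h^2)\log 2d)$ non-adaptive phase queries give accuracy $5\eps$. Consequently, $\mathrm{poly}(\log 2d,1/\eps)$ queries suffice for all $\eps$ if and only if, for all $\eps$, there are a finitely supported probability measure $\pi$ and kernels $w_\alpha$ such that
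\begin{equation}\label{eq:introformula}
\Big|\partial^\alpha f(0)-\int w_\alpha f\,d\pi\Big|\le\eps\quad\text{for all }f\in\F,
\qquad \|w_\alpha\|_{L^2(\pi)}\le\mathrm{poly}(\log 2d,1/\eps).
\end{equation}
\end{thm}

The same measure $\pi$ must serve all the derivatives. If $\F$ contains the functions $\sum_i\pm x_i$, a classical algorithm that receives $O(\log d)$ bits per query needs $\Omega(d/\log d)$ queries for the gradient. For these classes, \eqref{eq:introformula} is thus the exact condition for an exponential speedup. It yields new examples.

\begin{cor}[Informal form of Corollary \ref{cor:examples}]
If $f$ is a multilinear polynomial of any degree with $|\partial_if|\le1$ on $[-1,1]^d$, then $O(\eps^{-2}\log 2d)$ phase queries at real points estimate its gradient and its Hessian at $0$ to entrywise accuracy $\eps$.
\end{cor}

\subsection{Summary of the key ideas}

We use a quantum algorithm only through the hybrid argument \cite{BBBV}. For each $g\in\F$ it gives a distribution $\pi_g$ of query points, on which every $f$ with a very different answer differs from $g$ by $\Omega(1/Q)$ in $L^2$. This alone does not yield a fast classical algorithm. The Bernstein--Vazirani problem \cite{BV} has the same property with $Q=1$.

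For Theorem \ref{thm:intro1} we fix a prior on $\F$. The posterior mean $g_t$ before the $t$-th query belongs to $\F$, by convexity, so we may draw that query from $\pi_{g_t}$. The output is the average of the vectors $Sg_t$. Suppose that it is wrong, and let $W$ name a wrong coordinate and the sign of the error. The posterior mean given $W$ also belongs to $\F$, and on average its answer is far from $Sg_t$. A typical query should then reveal $\Omega(1/Q^2)$ bits about $W$. But $W$ has only $O(\log m)$ bits. The one complication is that $W$ depends on the queries themselves, and a second application of the chain rule handles this.

For Theorem \ref{thm:intro3}, duality turns $\pi_0$ into a formula \eqref{eq:introformula}. Classical Monte Carlo evaluation of this formula is slow, because $f$ may be large. Closure under setting variables to zero lets us apply the formula to an averaged difference of $f$ in one variable, which is bounded. A classical query helps with only one variable's difference at a time. A single quantum state on $d$ qubits carries all $d$ differences as the relative phases of its qubits, and single-qubit measurements sample them together.

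\subsection{Comparison with Zhang--Shao's algorithm}

\subsubsection{Similarity}

The spectral method of \cite{ZS} and our quantum algorithm both write a derivative as an integral of function values. The spectral method uses Cauchy's formula. Theorem \ref{thm:intro3} shows that on an admissible class, every fast quantum algorithm implies a formula of this kind.

\subsubsection{Difference 1: What the formula must achieve}

The algorithms of \cite{Jordan,GAW,ZS} build a phase that is almost linear at most points of a grid, and read it with a Fourier transform. We need the formula to hold only on average, and our phase can be far from linear. The price is the dependence on the accuracy: for an exact formula with bounded kernels we use $\widetilde O(\eps^{-2})$ queries, where \cite{ZS} uses $\widetilde O(\eps^{-1})$.

\subsubsection{Difference 2: Function classes}

We need neither analyticity nor complex queries. On multilinear polynomials with bounded first derivatives, the bounds of \cite{GAW} and \cite{ZS} are polynomial in $d$ (Remark \ref{rmk:compare}). On the other hand, \cite{ZS} allows large first derivatives at logarithmic cost, which Theorem \ref{thm:intro3} does not.

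\subsection{Relevant previous results}

Quantum and classical query complexities are polynomially related for total Boolean functions \cite{BBCMW} and for permutation-symmetric problems \cite{AA}. The results closest to Theorem \ref{thm:intro1} concern exact learning of a concept class $\mathcal C$ on a domain $X$. There, $Q$ quantum queries can be replaced by $O(Q^3\log|X|)$ classical queries \cite{SG}, or by $O(Q^2\log|\mathcal C|/\log Q)$ \cite{ACLPW}. The second proof also combines a quantum lower bound with an entropy argument. In gradient estimation, $\log|X|$ and $\log|\mathcal C|$ are typically at least $d$, so bounds of this form cannot exclude an exponential speedup. Quadratic relations are known for distinguishing two distributions \cite{Belovs} and for particular optimization problems \cite{Speed}.

In statistics, a Hellinger modulus governs the estimation of one linear functional on a convex model \cite{DL,JN}. The information-theoretic analysis of Bayesian algorithms goes back to Russo and Van Roy \cite{RV}. Foster, Kakade, Qian and Rakhlin \cite{FKQR} showed that for convex models the overhead can be the logarithm of the number of decisions. Our Corollary \ref{cor:norms} is of that type. Theorem \ref{thm:intro1} needs more, since the number of possible outputs can be exponential in $m$. Charging a data-dependent index for its entropy is an idea of Russo and Zou \cite{RZ}. The duality in Lemma \ref{lem:duality} is standard in optimal recovery \cite{MR}.

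Our quantum algorithm uses random single-qubit measurements, as in classical shadows \cite{HKP}. Reading discrete derivatives from a phase state in this way appears in \cite{ABDY}. The Euclidean example uses Fourier sampling \cite{BV,BJ}. Abbas et al.\ \cite{Abbas} study the limits of gradient estimation for variational circuits. Childs \cite{Childs} and Augustino et al.\ \cite{Augustino} recently proved quantum lower bounds for convex optimization in stronger oracle models, which our theorems do not address.

\subsection{Outline of the paper}

Section \ref{sec:prelim} fixes the model and recalls the hybrid argument. Section \ref{sec:bounded} gives the classical algorithm for bounded functions. Section \ref{sec:admissible} gives the quantum algorithm for admissible classes. Section \ref{sec:lower} contains the separations and the tightness results.

\section{Preliminaries}\label{sec:prelim}

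\textbf{Notation.} Queries are made in a finite set $X$, for example a grid. No bound below depends on $|X|$ unless we say so. The class $\F$ is a nonempty convex set of real functions on a domain containing $X$, and $S$ is a linear map from its span to $\R^m$. For a distribution $\pi$ on $X$, put $\|f\|_\pi=(\E_\pi f^2)^{1/2}$. The standard basis vectors are $e_j$, and $u\odot x$ is the entrywise product. Information is measured in nats.

\subsection{Description of oracles}

\begin{defi}[Quantum queries]
The phase oracle is $O_f\Ket x=e^{if(x)}\Ket x$. If $f(X)\subseteq[0,1]$, the probability oracle $P_f$ applies to one qubit, controlled on $x$, the real rotation that takes $\Ket0$ to $\sqrt{1-f(x)}\Ket0+\sqrt{f(x)}\Ket1$. A query is one use of the oracle or its inverse, possibly controlled.
\end{defi}

The probability oracle of \cite{GAW} may also produce garbage. An algorithm for that oracle works in particular for ours. The two oracles of \cite{ZS}, for the real and imaginary parts of a complex function, form the phase oracle of one real function on two copies of the query set.

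\begin{defi}[Coin queries]
A coin query at $x$ returns a fresh random bit with mean $p_f(x)$. For classes with values in $[0,1]$ we take $p_f=f$. For classes with values in $[-\kappa,\kappa]$ we take $p_f=(1+f/\kappa)/2$.
\end{defi}

Let $Q(\eps)$ and $R(\eps)$ be the least worst-case numbers of quantum queries and of coin queries that solve Problem \ref{prob:main}. Computation between queries is free. The error norm is $\|\cdot\|_\infty$ unless we name another.

\subsection{Information and convexity}

For distributions $p,q$ on a finite set, let $\Hel^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. For $s,t\in[0,1]$, $\Hel(s,t)$ refers to the Bernoulli distributions with these means. We use the following standard facts: $\Hel$ is a metric, $\Hel^2$ is jointly convex, $\Hel^2(p,q)\le\KL(p\|q)$, and $|s-t|\le\Hel(s,t)$. Write $\Law(Z\mid U)$ for a conditional law. For random variables with finite ranges, the third fact gives
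\begin{equation}\label{eq:info}
\E\,\Hel^2\big(\Law(Z\mid U,W),\Law(Z\mid U)\big)\le I(W;Z\mid U).
\end{equation}

\begin{lem}[Minimax]\label{lem:minimax}
Consider a family of affine functions on a compact convex set $\mathcal K\subset\R^n$. If every finite convex combination of them is nonnegative somewhere on $\mathcal K$, then they are all nonnegative at a common point.
\end{lem}

\begin{proof}
For a finite family this is von Neumann's minimax theorem. The general case follows from the finite intersection property of compact sets.
\end{proof}

\begin{lem}[Counting]\label{lem:count}
Suppose that $S\F$ contains $M$ points at pairwise distance greater than $2\eps$ in some norm. A classical algorithm with accuracy $\eps$ in that norm, which receives $b$ bits per query, needs at least $(\log_2M-1)/b$ queries.
\end{lem}

\begin{proof}
Choose the input uniformly among $M$ corresponding functions, and fix the algorithm's internal randomness. With $n$ queries it has at most $2^{bn}$ outputs, each correct for at most one input. Hence $2^{bn}\ge2M/3$.
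\end{proof}

\subsection{The hybrid bound}

Put $D(s,t)=|s-t|$ for the phase oracle and $D(s,t)=\Hel(s,t)$ for the probability oracle. On the subspace where the query register holds $x$, the oracles of $f$ and $g$ differ by at most $D(f(x),g(x))$ in operator norm. For $P_f$ this holds because the distance between two plane rotations equals the distance between their first columns.

\begin{defi}[Hybrid bound]\label{def:h}
Let $h(\eps)$ be the least $h\ge0$ with the following property. For every $g\in\F$ there is a distribution $\pi_g$ on $X$ such that
\begin{equation}\label{eq:h}
h^2\,\E_{x\sim\pi_g}D(f(x),g(x))^2\ge1\qquad\text{for all }f\in\F\text{ with }\|Sf-Sg\|_\infty>2\eps .
\end{equation}
If no $h$ has this property, put $h(\eps)=\infty$.
\end{defi}

The minimum is attained because the set of distributions on $X$ is compact.

\begin{lem}[Hybrid argument \cite{BBBV,GAW}]\label{lem:hybrid}
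$h(\eps)\le3Q(\eps)$.
\end{lem}

\begin{proof}
Take an algorithm with $Q$ queries. If $Q=0$, no pair in $\F$ has $\|Sf-Sg\|_\infty>2\eps$, and $h(\eps)=0$. Otherwise, let $\pi_t$ be the distribution of the query register before the $t$-th query on input $g$, and put $\pi_g=Q^{-1}\sum_t\pi_t$.

If $\|Sf-Sg\|_\infty>2\eps$, then no output is correct for both inputs. The output distributions are at total variation distance at least $1/3$, so the final states are at distance at least $1/3$. Replacing the oracle calls one at a time and using Cauchy--Schwarz gives
\[
\frac13\le\sum_{t=1}^Q\big(\E_{\pi_t}D(f,g)^2\big)^{1/2}\le Q\big(\E_{\pi_g}D(f,g)^2\big)^{1/2}.\qedhere
\]
\end{proof}

The same proof covers fractional queries $O_{rf}$ with $|r|\le1$.

\section{Classical algorithms for functions with bounded values}\label{sec:bounded}

\subsection{Estimation in the max norm}

The next proposition is the main step. It uses only that $\F$ is convex and that $p_f$ is affine in $f$.

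\begin{prop}\label{prop:bayes}
Let $\gamma>0$. Suppose that for every $g\in\F$ there is a distribution $\pi_g$ on $X$ such that $\E_{\pi_g}\Hel^2(p_f,p_g)\ge\gamma$ for all $f\in\F$ with $\|Sf-Sg\|_\infty>2\eps$. Then
\[
R(3\eps)\le n:=\big\lceil48\gamma^{-1}\ln(2m+1)\big\rceil .
\]
\end{prop}

\begin{proof}
Let $\mu_g(f)$ be the law of the pair $(x,z)$, where $x\sim\pi_g$ and $z$ is a bit with mean $p_f(x)$. This law is affine in $f$, and $\Hel^2(\mu_g(f),\mu_g(g))=\E_{\pi_g}\Hel^2(p_f,p_g)$.

\medskip\noindent\emph{Step 1: an inequality for all pairs.} We claim that all $f,g\in\F$ satisfy
\begin{equation}\label{eq:modulus}
\|Sf-Sg\|_\infty\le2\eps+\frac{2\eps}{\gamma}\,\Hel^2\big(\mu_g(f),\mu_g(g)\big).
\end{equation}
Let $s$ be the left side, and assume $s>2\eps$. For $2\eps/s<\lambda\le1$, the hypothesis applies to $g+\lambda(f-g)\in\F$. By convexity of $\Hel^2$ it gives $\gamma\le\lambda\,\Hel^2(\mu_g(f),\mu_g(g))$. Letting $\lambda$ decrease to $2\eps/s$ proves \eqref{eq:modulus}. Since $\Hel^2\le2$, the set $S\F$ is bounded.

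\medskip\noindent\emph{Step 2: reduction to a prior.} Let $Y$ be the finite set of points of $(\eps\mathbb Z)^m$ within distance $\eps/2$ of $S\F$. There are finitely many deterministic decision trees with $n$ queries in $X$ and outputs in $Y$. Their mixtures form a simplex. For each input, the success probability is an affine function on this simplex. By Lemma \ref{lem:minimax}, it is enough to achieve success probability $2/3$ when $f$ is drawn from an arbitrary known prior with finite support in $\F$. Fix such a prior.

\medskip\noindent\emph{Step 3: the algorithm.} For $t=1,\dots,n$, compute the posterior mean
\[
g_t=\E[f\mid Z_{<t}]\in\F,\qquad Z_{<t}=(Z_1,\dots,Z_{t-1}).
\]
Draw $x_t\sim\pi_{g_t}$, make a coin query at $x_t$, and let $Z_t$ be the pair formed by $x_t$ and the answer. At the end compute
\[
y=\frac1n\sum_{t=1}^nSg_t\in S\F
\]
and round each entry to the nearest multiple of $\eps$. Rounding adds at most $\eps/2$ to the error, so it remains to show that
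\[
q:=\Pr\big[\|Sf-y\|_\infty>5\eps/2\big]\le1/3 .
\]
Write $\mu_t=\mu_{g_t}$. By construction, and because $\mu_t$ is affine,
\begin{equation}\label{eq:laws}
\Law(Z_t\mid Z_{<t},f)=\mu_t(f),\qquad\Law(Z_t\mid Z_{<t})=\mu_t(g_t).
\end{equation}

\medskip\noindent\emph{Step 4: a short witness of failure.} Define a random vector $W\in\{0,\pm e_1,\dots,\pm e_m\}$ as follows. If $\|Sf-y\|_\infty\le5\eps/2$, put $W=0$. Otherwise, let $W$ be the first signed basis vector with $W\cdot(Sf-y)>5\eps/2$. Put
\[
g_t'=\E[f\mid Z_{<t},W].
\]
This function belongs to $\F$, again by convexity. Both $W$ and $g_t$ are determined by $(Z_{<t},W)$, so
\[
\frac{5\eps}2\,q\le\E\big[W\cdot(Sf-y)\big]=\frac1n\sum_{t=1}^n\E\big[W\cdot(Sg_t'-Sg_t)\big].
\]
Apply \eqref{eq:modulus} on the event $W\ne0$, which has probability $q$. We obtain
\begin{equation}\label{eq:q}
\frac{5\eps}2\,q\le2\eps q+\frac{2\eps}{\gamma n}\sum_{t=1}^n\E\,\Hel^2\big(\mu_t(g_t'),\mu_t(g_t)\big).
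\end{equation}

\medskip\noindent\emph{Step 5: the information in the witness.} Let $\nu_t=\Law(Z_t\mid Z_{<t},W)$. It need not equal $\mu_t(g'_t)$, because $W$ depends on $Z_t$. We compare it with both laws in \eqref{eq:q}. First, \eqref{eq:info} and \eqref{eq:laws} give
\[
\E\,\Hel^2\big(\nu_t,\mu_t(g_t)\big)\le I(W;Z_t\mid Z_{<t}).
\]
Second, let $\nu_t^f=\Law(Z_t\mid Z_{<t},W,f)$. When we average over $f$ given $(Z_{<t},W)$, the law $\nu^f_t$ becomes $\nu_t$ and the law $\mu_t(f)$ becomes $\mu_t(g_t')$. Joint convexity, \eqref{eq:info} and \eqref{eq:laws} give
\[
\E\,\Hel^2\big(\nu_t,\mu_t(g_t')\big)\le\E\,\Hel^2\big(\nu_t^f,\mu_t(f)\big)\le I(W;Z_t\mid Z_{<t},f).
\]
By the triangle inequality for $\Hel$ and the chain rule, the sum in \eqref{eq:q} is at most
\[
2I(W;Z_1,\dots,Z_n)+2I(W;Z_1,\dots,Z_n\mid f)\le4\ln(2m+1).
\]
Hence \eqref{eq:q} yields $q\le16\ln(2m+1)/(\gamma n)\le1/3$.
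\end{proof}

\begin{thm}[Bounded values]\label{thm:bounded}
Let $\F$ be convex, and let $S$ be linear with values in $\R^m$.
\begin{itemize}
\item If the functions take values in $[0,1]$ on $X$, then for either quantum oracle
\[
R(3\eps)\le\big\lceil48\,h(\eps)^2\ln(2m+1)\big\rceil\le\big\lceil432\,Q(\eps)^2\ln(2m+1)\big\rceil .
\]
\item If they take values in $[-\kappa,\kappa]$ on $X$, then for the phase oracle
\[
R(3\eps)\le\big\lceil1728\,\kappa^2Q(\eps)^2\ln(2m+1)\big\rceil .
\]
\end{itemize}
\end{thm}

\begin{proof}
If $h(\eps)=0$, any fixed point of $S\F$ is a correct answer. Assume that $0<h(\eps)<\infty$. In the first case $\Hel(p_f,p_g)\ge D(f,g)$ pointwise, so Proposition \ref{prop:bayes} applies with $\gamma=h(\eps)^{-2}$. In the second case $\Hel(p_f,p_g)\ge|f-g|/2\kappa$, so it applies with $\gamma=(2\kappa h(\eps))^{-2}$. Lemma \ref{lem:hybrid} completes the proof.
\end{proof}

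\subsection{Estimation in other norms}

Give $\R^m$ an arbitrary norm, and define $Q$ and $R$ using that norm. Let $N(\eps)$ be the least number of closed balls of radius $\eps$ that cover $S\F$.

\begin{cor}\label{cor:norms}
Let $\F$ be convex with values in $[0,1]$, and use the probability oracle. Then
\[
R(\eps)\ge\max\{Q(\eps),\ \log_2N(2\eps)-1\},\qquad R(9\eps)=O\big(Q(\eps)^2\log(2N(\eps))\big).
\]
\end{cor}

\begin{proof}
One query to $P_f$ simulates a coin query. A maximal subset of $S\F$ with pairwise distances greater than $2\eps$ has at least $N(2\eps)$ points. With Lemma \ref{lem:count}, this proves the lower bound.

For the upper bound, let $c_1,\dots,c_N$ be the centres of an optimal $\eps$-cover. Choose linear functionals $\ell_{ab}$ of norm one with $\ell_{ab}(c_a-c_b)=\|c_a-c_b\|$. The quantum algorithm estimates the $N^2$ numbers $\ell_{ab}(Sf)$ to accuracy $\eps$. By Theorem \ref{thm:bounded}, the stated number of coin queries estimates them to accuracy $3\eps$.

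Output any centre $c_a$ at which all the functionals are within $4\eps$ of their estimates. A centre $c_b$ with $\|c_b-Sf\|\le\eps$ has this property. Thus $\|c_a-c_b\|=\ell_{ab}(c_a-c_b)\le8\eps$, and the error is at most $9\eps$.
\end{proof}

\section{Quantum algorithms for functions with bounded differences}\label{sec:admissible}

In this section the oracle is the phase oracle, and $X=G^d$ for a finite set $G\subset[-1,1]$ containing $0$. The functions are defined on $[-1,1]^d$ and are $k$ times continuously differentiable near $0$, where $k\ge1$. We take $Sf=(\partial^\alpha f(0))_{|\alpha|=k}$, so $m\le d^k$.

\begin{defi}[Admissible class]
The class $\F$ is admissible if it has the following properties.
\begin{itemize}
\item[(A1)] $\F$ is convex and $\F=-\F$.
\item[(A2)] If $f\in\F$ and $u\in\{0,1\}^d$, then $x\mapsto f(u\odot x)$ belongs to $\F$.
\item[(A3)] If $f\in\F$, $x\in X$, and $x'$ is $x$ with one coordinate set to zero, then $|f(x)-f(x')|\le1$.
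\end{itemize}
\end{defi}

\subsection{Integral formulas}

\begin{defi}
An \emph{integral formula with error $\eta$ and norm $K$} consists of a distribution $\pi$ on $X$ and real kernels $w_\alpha$ on its support, such that for all $|\alpha|=k$ and $f\in\F$,
\[
\big|\partial^\alpha f(0)-\E_\pi[w_\alpha f]\big|\le\eta,\qquad\|w_\alpha\|_\pi\le K .
\]
\end{defi}

\begin{lem}\label{lem:duality}
Assume \textup{(A1)}.
\begin{itemize}
\item If there is an integral formula with error $\eps/2$ and norm $K$, then $h(\eps)\le K/\eps$.
\item If $h(\eps)<\infty$, there is an integral formula with error $2\eps$ and norm $2\eps h(\eps)$.
\end{itemize}
\end{lem}

\begin{proof}
For the first claim, suppose that $|\partial^\alpha(f-g)(0)|>2\eps$. Then $\eps\le|\E_\pi[w_\alpha(f-g)]|\le K\|f-g\|_\pi$, which is \eqref{eq:h} with $\pi_g=\pi$.

For the second, note that $0\in\F$. Take $\pi=\pi_0$ from Definition \ref{def:h}, put $K=2\eps h(\eps)$, and fix $\alpha$. If $s=\partial^\alpha f(0)>2\eps$, apply \eqref{eq:h} to $\lambda f$ and let $\lambda$ decrease to $2\eps/s$. This gives $s\le K\|f\|_\pi$. So for every $f\in\F$, the affine function
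\[
w\mapsto2\eps+\E_\pi[wf]-\partial^\alpha f(0)
\]
is nonnegative somewhere on the compact ball $\|w\|_\pi\le K$. These affine functions form a convex family. By Lemma \ref{lem:minimax}, one kernel $w_\alpha$ makes all of them nonnegative. Using both $f$ and $-f$ gives the two-sided bound.
\end{proof}

\subsection{Estimating all derivatives together}

Fix a smooth, odd, $2\pi$-periodic function that equals $s$ for $|s|\le1$. Its Fourier series gives real numbers $b_t$ with
\begin{equation}\label{eq:sine}
\sum_{t\ge1}b_t\sin(ts)=s\quad(|s|\le1),\qquad\sum_{t\ge1}t|b_t|<\infty .
\end{equation}
Put $B=\sum_t|b_t|$, an absolute constant. Given a distribution $\pi$ on $X$, one \emph{trial} consists of the following steps.
\begin{enumerate}
\item Draw $x\sim\pi$, and draw an integer $t\ge1$ with probability $|b_t|/B$.
\item Prepare the $d$-qubit state
\[
2^{-d/2}\sum_{u\in\{0,1\}^d}e^{itf(u\odot x)}\Ket u .
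\]
To do so, write $u\odot x$ in the query register, apply $O_f$ a total of $t$ times, and erase that register.
\item Measure each qubit in the Pauli $Y$ basis or in the computational basis, choosing independently and uniformly.
\end{enumerate}
By \eqref{eq:sine}, the expected number of queries in a trial is an absolute constant.

\begin{prop}\label{prop:algorithm}
Let $\F$ be admissible, and suppose that it has an integral formula with error $\eta$ and norm $K$. Then
\[
Q(2\eta+\eps)=O\big(k4^k(1+K^2/\eps^2)\log2d\big).
\]
The algorithm consists of independent trials and classical post-processing.
\end{prop}

\begin{proof}
Fix $\alpha$. Let $I=\{j:\alpha_j>0\}$ and choose $i\in I$. Let $u\in\{0,1\}^d$ be equal to $1$ on $I$ and uniformly random elsewhere, and put $u'=u-e_i$. Define the averaged difference
\[
\Delta_\alpha f(x)=\E_u\big[f(u\odot x)-f(u'\odot x)\big].
\]
By (A1) and (A2), $\frac12\Delta_\alpha f\in\F$. The $\alpha$-th derivative of $f(u\odot x)$ at $0$ is $\partial^\alpha f(0)$, because $u$ equals $1$ on $I$. That of $f(u'\odot x)$ is zero, because this function does not depend on $x_i$. Applying the integral formula to $\frac12\Delta_\alpha f$ gives
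\begin{equation}\label{eq:bias}
\big|\partial^\alpha f(0)-\E_\pi[w_\alpha\,\Delta_\alpha f]\big|\le2\eta .
\end{equation}

We now estimate this expectation from one trial. Let $\mathcal E$ be the event that qubit $i$ is measured in the $Y$ basis, and that every qubit in $I\setminus\{i\}$ is measured in the computational basis with outcome $1$. All amplitudes of the state have the same modulus. Hence, for all $x$ and $t$, the event $\mathcal E$ has probability
\[
\rho=2^{-|I|}\cdot2^{-(|I|-1)}\ge4^{-k}.
\]
On $\mathcal E$, let $\sigma\in\{\pm1\}$ be the outcome on qubit $i$.

The joint law of the outcomes in $I$ does not depend on how the other qubits are measured. To compute it, we may suppose that they are all measured in the computational basis. Qubit $i$ is then left in the state $(\Ket0+e^{i\phi}\Ket1)/\sqrt2$, where $\phi=t(f(u\odot x)-f(u'\odot x))$ and $u$ is distributed as above. The expectation of $Y$ in this state is $\sin\phi$. Therefore
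\[
\E[\sigma\mid\mathcal E,x,t]=\E_u\sin\big(t(f(u\odot x)-f(u'\odot x))\big).
\]
Define
\[
\xi_\alpha=\frac B\rho\,\operatorname{sgn}(b_t)\,w_\alpha(x)\,\sigma\quad\text{on }\mathcal E,\qquad\xi_\alpha=0\quad\text{otherwise}.
\]
By (A3), identity \eqref{eq:sine} applies to each difference. Thus
\[
\E\,\xi_\alpha=\E_\pi[w_\alpha\,\Delta_\alpha f],\qquad\E\,\xi_\alpha^2=\frac{B^2}\rho\|w_\alpha\|^2_\pi\le4^kB^2K^2 .
\]

A single trial provides $\xi_\alpha$ for every $\alpha$. By Chebyshev's inequality, the mean over a group of $1+\lceil4^{k+1}B^2K^2/\eps^2\rceil$ trials is within $\eps$ of $\E\,\xi_\alpha$ with probability at least $3/4$. Take the median over $O(\log2m)=O(k\log2d)$ groups. With probability at least $5/6$, this is within $\eps$ of $\E\,\xi_\alpha$ for all $\alpha$ at once. By \eqref{eq:bias}, the error is then at most $2\eta+\eps$.

Finally, stop if the total number of queries would exceed six times its expectation. This happens with probability at most $1/6$.
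\end{proof}

\begin{thm}[Bounded differences]\label{thm:admissible}
For every admissible class and every order $k\ge1$,
\[
Q(\eps)\ge h(\eps)/3,\qquad Q(5\eps)=O\big(k4^k(1+h(\eps)^2)\log2d\big).
\]
The implied constant is absolute.
\end{thm}

\begin{proof}
The lower bound is Lemma \ref{lem:hybrid}. For the upper bound, apply Proposition \ref{prop:algorithm} to the formula of Lemma \ref{lem:duality}, which has $\eta=2\eps$ and $K=2\eps h(\eps)$.
\end{proof}

\begin{cor}[Criterion for polylogarithmic complexity]\label{cor:iff}
Fix $k$. For each $d$, let $\F_d$ satisfy \textup{(A1)} and \textup{(A2)}, and satisfy \textup{(A3)} at all points of $[-1,1]^d$. The following are equivalent.
\begin{itemize}
\item For all $d$ and $\eps\in(0,1)$, some algorithm reaches accuracy $\eps$ with $\mathrm{poly}(\log2d,1/\eps)$ phase queries on a finite subset of $[-1,1]^d$.
\item For all $d$ and $\eps\in(0,1)$, there is an integral formula on a finite subset of $[-1,1]^d$ with error $\eps$ and norm $\mathrm{poly}(\log2d,1/\eps)$.
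\end{itemize}
\end{cor}

\begin{proof}
Every finite subset of the cube lies in a grid $G^d$ with $0\in G$. By Lemmas \ref{lem:hybrid} and \ref{lem:duality}, an algorithm with accuracy $\eps/2$ and $Q$ queries gives a formula with error $\eps$ and norm at most $3\eps Q$. By Proposition \ref{prop:algorithm}, a formula with error $\eps/3$ gives an algorithm with accuracy $\eps$.
\end{proof}

\subsection{New classes with an exponential speedup}

\begin{cor}\label{cor:examples}
Let $\eps\in(0,1)$. All suprema below are over $[-1,1]^d$.
\begin{itemize}
\item For multilinear polynomials with $\sup|\partial_if|\le1$ for all $i$, the derivatives of order $k$ at $0$ can be estimated to accuracy $\eps$ with $O(k4^k\eps^{-2}\log2d)$ phase queries.
\item For $C^3$ functions with $\sup|\partial_if|\le1$ and $\sum_j\sup|\partial_j^2\partial_if|\le1$ for all $i$, the gradient at $0$ can be estimated to accuracy $\eps$ with $O(\eps^{-3}\log2d)$ phase queries.
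\end{itemize}
A classical algorithm that receives $b$ bits per query needs at least $(\lfloor d/k\rfloor-1)/b$ queries, where $k=1$ in the second case.
\end{cor}

\begin{proof}
Both classes are admissible, so by Proposition \ref{prop:algorithm} it is enough to give integral formulas.

In the first case, let $\pi$ be uniform on $\{\pm1\}^d$. Take $w_\alpha(x)=x^\alpha$ if $\alpha\in\{0,1\}^d$, and $w_\alpha=0$ otherwise. Multilinear monomials are orthonormal under $\pi$, so the formula has error $0$ and norm at most $1$.

In the second case, let $\pi$ be uniform on $\{\pm a\}^d$ and take $w_i(x)=x_i/a^2$, which has norm $1/a$. Then $\E_\pi[w_if]=\E\,\partial_if(\zeta)$, where $\zeta$ has independent coordinates, $\zeta_i$ is uniform on $[-a,a]$, and the others are uniform on $\{\pm a\}$. Replace the coordinates of $\zeta$ by $0$ one at a time. Each has mean zero, so by Taylor's theorem the $j$-th replacement changes the expectation by at most $\frac12a^2\sup|\partial_j^2\partial_if|$. The formula therefore has error at most $a^2/2$. Choose $a^2=\eps/2$.

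For the classical bound, split the variables into $\lfloor d/k\rfloor$ disjoint groups of size $k$. Apply Lemma \ref{lem:count} to all signed sums of the corresponding monomials.
\end{proof}

\begin{rmk}\label{rmk:compare}
On the first class, the gradient bound of \cite{GAW} is $\widetilde O(\sqrt d/\eps)$. The bound of \cite{ZS} is at least of order $1/(\eps r)+\log\kappa$, where $\kappa$ bounds $|f|$ on the polydisc of radius $r$. For $r\le1$ the class contains
\[
f(x)=\frac{\prod_j(1+irx_j)+\prod_j(1-irx_j)}{2(1+r^2)^{d/2}},
\]
whose value at $(-ir,\dots,-ir)$ is at least $\frac12(1+r^2)^{d/2}$. The worst-case bound of \cite{ZS} is thus $\Omega(d^{1/3})$ for every choice of radius.
\end{rmk}

\section{Lower bounds analysis}\label{sec:lower}

We first show that the classical algorithm of Section \ref{sec:bounded} is nearly optimal on every class.

\begin{prop}
Let $\F$ be convex with values in $[0,1]$, and define $h$ using the probability oracle. Then $R(\eps)\ge\frac29h(2\eps)^2$.
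\end{prop}

\begin{proof}
Take an algorithm with $R\ge1$ coin queries; the case $R=0$ is as in Lemma \ref{lem:hybrid}. Let $\pi_g$ be the law of a uniformly chosen query point on input $g$. If $\|Sf-Sg\|_\infty>4\eps$, then $f'=(f+g)/2$ belongs to $\F$, and no output is correct for both $f'$ and $g$. Pinsker's inequality and the chain rule give $\frac29\le R\,\E_{\pi_g}\KL(g\|f')$. For distributions $p,q$, bounding $\KL$ by the $\chi^2$ divergence gives
\[
\KL\Big(q\,\Big\|\,\frac{p+q}2\Big)\le\sum_z\frac{(p(z)-q(z))^2}{2(p(z)+q(z))}\le\Hel^2(p,q).
\]
So \eqref{eq:h} holds at accuracy $2\eps$ with $h^2=9R/2$.
\end{proof}

Our separations use one family of examples. Let $V\subset\{-1,0,1\}^d$ be a set of nonzero vectors, no two of them opposite. Define the convex class
\[
\F_V=\Big\{f_c(x)=\frac12+\frac12\sum_{v\in V}c_v\sin(v\cdot x)\ :\ \|c\|_1\le1\Big\},
\]
with query set $X=\frac\pi2\{-1,0,1,2\}^d$. These functions take values in $[0,1]$, and $\nabla f_c(0)=\frac12\sum_vc_vv$.

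\begin{lem}\label{lem:fourier}
With $3n$ queries to a probability oracle for $f_c$, one can output $\tilde c$ with $\|\tilde c\|_1\le1$ and $\E\|\tilde c-c\|_2^2\le3/\sqrt n$.
\end{lem}

\begin{proof}
Write $f=f_c$ and identify $X$ with $\mathbb Z_4^d$. The functions $e^{\pm iv\cdot x}$, $v\in V$, are distinct characters of this group. Let $Z$ be the Pauli operator on the output qubit of the oracle. Then $\Bra0P_f^\dagger ZP_f\Ket0$ is multiplication by $1-2f(x)$.

Apply $P_f^\dagger ZP_f$ to the uniform superposition over $X$, take the Fourier transform over $\mathbb Z_4^d$, and measure. With probability $c_v^2/2$, the ancilla is $0$ and the outcome is $v$ or $-v$. Repeat $n$ times, and let $A\subseteq V$ be the set of vectors seen. Since $\min(1,s^2)\le s$ and $se^{-s^2/2}\le1$ for $s\ge0$,
\[
\E|A|\le\sum_v\min(1,nc_v^2)\le\sqrt n,\qquad
\E\sum_{v\notin A}c_v^2\le\sum_vc_v^2e^{-nc_v^2/2}\le\frac1{\sqrt n}.
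\]

Next make $n$ coin queries at uniformly random points $x$, with answers $z$. For $v\in A$, estimate $c_v$ by the average of $2(2z-1)\sin(v\cdot x)$. By orthogonality this is unbiased, and its variance is at most $2/n$. Estimate the other coefficients by $0$. The expected squared error is at most $3/\sqrt n$. Euclidean projection onto the unit ball of $\ell_1$ does not increase it.
\end{proof}

\begin{thm}[Exponential speedup in the Euclidean norm]\label{thm:euclid}
Measure the error by $\|y\|_2/\sqrt d$, and let $0<\eps\le1/4$. There is a convex class of entire functions, with values in $[0,1]$ on $\R^d$, on which $O(\eps^{-4})$ queries to the probability oracle estimate $\nabla f(0)$ to accuracy $\eps$. A classical algorithm that receives $b$ bits per query needs at least $(\eps^4d/16-2)/b$ queries, even for accuracy $1/4$.
\end{thm}

\begin{proof}
Put $\beta=\eps^2/2$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm1\}^d$ satisfy $|v\cdot v'|>\beta d$ with probability at most $2e^{-\beta^2d/2}$. A union bound gives a set $V\subset\{\pm1\}^d$ of size $\lfloor e^{\beta^2d/4}\rfloor$ in which $|v\cdot v'|\le\beta d$ for all distinct $v,v'$. We use the class $\F_V$.

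Apply Lemma \ref{lem:fourier} with $n=\lceil21\eps^{-4}\rceil$, and let $\delta=\tilde c-c$. By Markov's inequality, $\|\delta\|_2^2\le2\eps^2$ with probability at least $2/3$. Also $\|\delta\|_1\le2$. The squared error of the estimate $\frac12\sum_v\tilde c_vv$ is then
\[
\frac1{4d}\Big\|\sum_v\delta_vv\Big\|_2^2\le\frac14\big(\|\delta\|_2^2+\beta\|\delta\|_1^2\big)\le\eps^2 .
\]

The gradients $v/2$, $v\in V$, are at pairwise distance at least $\frac12\sqrt{2-2\beta}>\frac12$. Since $\log_2|V|\ge\eps^4d/16-1$, Lemma \ref{lem:count} gives the classical bound.
\end{proof}

\begin{prop}[Theorem \ref{thm:bounded} is tight]\label{prop:tight}
For every integer $T\ge1$ and all large $d$, there is a convex class with values in $[0,1]$ on which gradient estimation with the phase oracle has $Q(\eps)=O(T)$ and $R(3\eps)=\Omega(T^2\log d)$, where $\eps=1/(32T)$.
\end{prop}

\begin{proof}
Take the functions $f=\frac12+\frac1{4T}\sum_ic_i\sin x_i$ with $\|c\|_1\le1$. Their gradients at $0$ are $c/(4T)$.

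Up to a known phase, $O_f^T$ is the phase oracle of $f_{c/2}\in\F_V$, where $V=\{e_1,\dots,e_d\}$. This function has values in $[1/4,3/4]$. For such functions, $O(\log(1/\delta))$ phase queries implement a probability oracle up to error $\delta$ \cite[Lemma 16 of the arXiv version]{GAW}. The proof of Lemma \ref{lem:fourier} is unaffected by garbage in that oracle. With a large constant $n$ and a small constant $\delta$, the lemma estimates $c$ to accuracy $1/8$ with probability at least $2/3$. Hence $Q(\eps)=O(T)$.

For the lower bound, let $c=e_i$ with $i$ uniformly random. An estimate with accuracy $3\eps<1/(8T)$ determines $i$. Every coin has mean within $1/(4T)$ of $1/2$, so its divergence from a fair coin is at most $1/(4T^2)$. Each query therefore gives at most this much information about $i$. Fano's inequality finishes the proof.
\end{proof}

\begin{rmk}[Convexity is needed]
Consider the non-convex set of functions $\frac12+\frac12\sin(v\cdot x)$ with $v\in\{\pm1\}^d$ and $v_1=1$. Each Fourier sample in the proof of Lemma \ref{lem:fourier} reveals $v$ with probability $1/2$, so $O(1)$ queries give the exact gradient. By counting, accuracy $1/4$ requires $\Omega(d)$ coin queries.
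\end{rmk}

Finally, we examine the exponent and the hypothesis (A3) in Theorem \ref{thm:admissible}.

\begin{prop}
Let $0<\eps<1/2$.
\begin{itemize}
\item For $G=\{0,1\}$ there is an admissible class on which gradient estimation has $h(\eps)=O(\sqrt d/\eps)$ and $Q(\eps)=\Omega(d)$. So the square in Theorem \ref{thm:admissible} is necessary.
\item For $G=\{-1,0,1\}$ there is a class satisfying \textup{(A1)} and \textup{(A2)} on which Hessian estimation has $h(\eps)\le1/\eps$ and $Q(\eps)=\Omega(d)$. So \textup{(A3)} cannot be dropped.
\end{itemize}
\end{prop}

\begin{proof}
For the first claim, take all multilinear polynomials with $|f|\le1/2$ on $\{0,1\}^d$. Here $\partial_if(0)=f(e_i)-f(0)$. Give $0$ the weight $1/2$ and each $e_i$ the weight $1/(2d)$. This identity is then an exact integral formula of norm $\sqrt{2d+2}$, and Lemma \ref{lem:duality} bounds $h$. Now let the values $f(e_i)=\pm1/2$ encode $d$ bits, and let $f$ vanish on the rest of $\{0,1\}^d$. Two queries to the bits simulate a phase query, and a gradient estimate reveals all the bits. Their parity alone requires $\Omega(d)$ queries \cite{BBCMW}.

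For the second claim, take $f=\sum_{i<j}H_{ij}x_ix_j$ with $|H_{ij}|\le1$. The first formula in the proof of Corollary \ref{cor:examples} gives $h(\eps)\le1/\eps$. Expand each query according to the phase that it applies, which is $1$ or $e^{\pm if(x)}$ for some $x\in X$. This shows that after $Q$ queries the state lies in a fixed space of dimension at most $(2\cdot3^d+1)^Q$. To identify one of $M$ states with probability $2/3$, the dimension must be at least $2M/3$. The choices $H_{ij}=\pm1$ give $M=2^{\binom d2}$, so $Q=\Omega(d)$.
\end{proof}

\section{Conclusions}

On a convex class with bounded values, phase and probability queries give at most a quadratic speedup for entrywise derivative estimation, up to a logarithmic factor and a constant factor in the accuracy. An exponential speedup requires large function values, a different error norm, or a non-convex promise, and each of the three can produce one. On admissible classes, polylogarithmic quantum complexity is equivalent to the existence of an integral formula with small kernels. The following questions remain open.

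\begin{itemize}
\item Is there a criterion for classes with neither bounded values nor bounded differences? We do not have one. It would have to include the analytic functions of \cite{ZS} with large derivatives, and the last proposition shows that the hybrid bound alone is not enough.
\item Does Theorem \ref{thm:admissible} have an analogue for classes that are not symmetric, such as convex or monotone functions? Theorem \ref{thm:bounded} covers these when their values are bounded.
\item When can the classical algorithm be made time-efficient? In general it comes from a minimax argument, and we have no bound on its running time.
\end{itemize}

\end{document}
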